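# When Does Consistency of Maximum Likelihood Imply Posterior Consistency?

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

We consider dominated i.i.d. models with the $L_1$ metric in which approximate maximum likelihood estimators are strongly consistent at every parameter value. If the model is convex with a finite envelope, the posterior is then consistent at every point of the Kullback-Leibler support of every prior. No entropy, semicontinuity or integrability condition is needed. The same holds at a given point of a non-convex model if the log-likelihood ratios have a uniformly integrable envelope. It fails, on a countable model, if this envelope is only bounded in mean. On convex models, posterior consistency at a Kullback-Leibler support point also follows from the hypo-Strong Law of Large Numbers at that point alone, without tightness.

*Keywords:* CONVEX MODELS; HYPO-CONVERGENCE; MAXIMUM LIKELIHOOD ESTIMATORS; POSTERIOR CONSISTENCY.

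## 1. INTRODUCTION

Salinetti (2003) traces the parallel between maximum likelihood and Bayesian consistency to a common cause. Let $H_n$ be the average log-likelihood ratio with respect to the true value $\theta_0$. If almost surely, for every neighborhood $U$ of $\theta_0$,

$$\limsup_{n\to\infty}\ \sup_{\theta\notin U}H_n(\theta)<0, \tag{1}$$

then Approximate Maximum Likelihood Estimators (AMLE's) are consistent. So is the posterior of any prior having $\theta_0$ in its Kullback-Leibler support. She also points out that AMLE's can be consistent while (1) fails. This leaves a question: does consistency of AMLE's still carry the posterior with it when the common cause is absent?

Earlier results do not reach this situation. Strasser (1981) passes from maximum likelihood to Bayes through the criterion of Perlman (1972), within the regularity framework that this criterion requires; for dependent data see Douc et al. (2016). Walker and Hjort (2001) assume $\sup H_n\to0$. Choi and Ramamoorthi (2008) assume a uniform law of large numbers for root likelihood ratios. In their discussion of Salinetti's paper, Ghosal and van der Vaart construct the tests of Schwartz (1965) from (1). All these arguments control the likelihood relative to its value at $\theta_0$. Consistency of AMLE's only controls it relative to its maximum, which may be exponentially larger.

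The converse implication is known to fail. The example of Bahadur (1958), recalled by Ghosh in the same discussion, shows this, and Bariletto et al. (2025) give a further example.

We answer the question in Section 4, for the $L_1$ metric. Consistency of AMLE's at $\theta_0$ alone is not enough, even on a convex model with bounded densities. Consistency at *every* parameter value is enough in two cases: on convex models with a finite envelope (Theorem 4.2), and under a uniform version of the usual dominance condition (Theorem 4.4). The first result is quantitative. If AMLE's always end up within $r$ of the truth, the posterior ends up within $2r$.

Without such hypotheses the implication is false. Example 2 reverses Bahadur's phenomenon: on a countable model, AMLE's are strongly consistent everywhere, while the posterior of a prior with full Kullback-Leibler support abandons the true density.

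The proofs replace the true density, as the term of comparison, by a function that the model can match on almost every finite sample. The auxiliary facts on such functions are collected in Section 3.

Section 5 returns to the hypo-Strong Law of Large Numbers (hypo-SLLN). Salinetti observes that it yields posterior consistency on convex, locally compact models. We remove local compactness and require the law only at $\theta_0$.

## 2. PROBLEM SETTING

The observations $X_1,X_2,\dots$ are i.i.d. with values in a Euclidean space $E$, and $\mathbb P_n$ is their empirical measure. The model $\Theta$ is a Borel set of probability densities in $L_1(\lambda)$, with $\lambda$ $\sigma$-finite, and $d$ is the $L_1$ distance. Finite versions $f_\theta(x)$, jointly Borel in $(x,\theta)$, are fixed. Suprema over Borel subsets of $\Theta$ are then universally measurable, and all probability measures are completed.

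The model is *convex* if it is a convex set and $f_{(1-t)\theta+t\eta}=(1-t)f_\theta+tf_\eta$ pointwise. We write $f_0,P_0,\mathbb E_0$ for the density, law and expectation under $\theta_0$, and put

$$\ell_n(\theta)=\mathbb P_n\log f_\theta,\qquad H_n(\theta)=\ell_n(\theta)-\ell_n(\theta_0),\qquad F=\sup_{\theta\in\Theta}f_\theta .$$

Except in Section 5, the envelope is assumed *finite*: $F<\infty$ $P_\theta$-a.s. for every $\theta$. On a convex model $\sup\ell_n\ge\mathbb P_n\log(F/n)$, so this assumption only says that the likelihood is bounded and AMLE's exist.

For a Borel set $A\subset\Theta$ let

$$\Gamma_n(A)=\sup_\Theta\ell_n-\sup_A\ell_n .$$

We say that $A$ is *discarded at* $\theta$ if $\liminf\Gamma_n(A)>0$ $P_\theta^\infty$-a.s. Since $\min\{\Gamma_n(A),\Gamma_n(A^c)\}=0$, a set and its complement are never both discarded at the same point. Define

$$r(\theta)=\inf\big\{r>0:\ \{\eta:d(\eta,\theta)>r\}\text{ is discarded at }\theta\big\}.$$

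AMLE's are *consistent at* $\theta$ if $r(\theta)=0$. This is Salinetti's definition: almost surely, for every $\alpha_n\downarrow0$, the set $\{\ell_n>\sup\ell_n-\alpha_n\}$ is eventually contained in any given neighborhood of $\theta$.

The prior $\Pi$ has posterior $\Pi_n$. With $K$ the Kullback-Leibler divergence, the only assumption on the prior is

$$\text{(A)}\qquad \Pi\{\theta:K(\theta_0,\theta)<\delta\}>0\quad\text{for all }\delta>0 .$$

A set $B\subset\Theta$ is *separated from* $\theta_0$ if, for some $m$, a bounded measurable function $T$ of $X_1,\dots,X_m$ satisfies

$$\mathbb E_0T<\inf_{\theta\in B}\mathbb E_\theta T .$$

Averaging $T$ over independent blocks gives tests of $\theta_0$ against $B$ with uniformly exponentially small errors. We use the following theorem of Schwartz (1965); see also Choi and Ramamoorthi (2008, Theorem 3.7).

**Proposition 2.1.** *If (A) holds and the Borel set $B$ is separated from $\theta_0$, then $\Pi_n(B)\to0$ exponentially fast, $P_0^\infty$-a.s.*

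## 3. SHADOWS AND STOCHASTIC SUPREMA

Let $A\subset\Theta$ be Borel and nonempty. A measurable $g:E\to[0,\infty]$ is a *shadow* of $A$ if, for every $k$ and $P_0^k$-almost every $(x_1,\dots,x_k)$, there is a sequence $\theta_j\in A$ with

$$\liminf_j f_{\theta_j}(x_i)\ge g(x_i),\qquad i=1,\dots,k.$$

The set of shadows is denoted $\mathcal G(A)$. For $q\in\mathbb Q^k$ let $N_A(q)$ be the set of $x\in E^k$ for which no $\theta\in A$ satisfies $f_\theta(x_i)>q_i$ for all $i$. Then $g\in\mathcal G(A)$ if and only if

$$P_0^k\Big(N_A(q)\cap\prod_{i\le k}\{g>q_i\}\Big)=0\quad\text{for all }k\text{ and }q\in\mathbb Q^k. \tag{2}$$

Every $f_\theta$ with $\theta\in A$ is a shadow of $A$, but a shadow may have integral larger than one. Shadows are a.s. bounded by $\sup_Af_\theta$, and $\mathcal G(A)$ is closed under a.s. limits. Moreover,

$$\mathcal G(A\cup B)=\mathcal G(A)\cup\mathcal G(B). \tag{3}$$

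Indeed, if (2) fails for $(A,q)$ and for $(B,q')$, the product of the two offending sets shows that it fails for $A\cup B$.

The idea of describing the failure of a uniform law by functions that can be interpolated on almost every sample is due to Vapnik and Chervonenkis (1981) and Talagrand (1987). We prove the one-sided form that will be needed.

**Proposition 3.1.** *Let $\varphi:E\times[0,\infty]\to[-\infty,\infty]$ be measurable in $x$, and nondecreasing and continuous in $y$. Suppose that $\sup_{\theta\in A}\varphi(\cdot,f_\theta)\le\alpha$ $P_0$-a.s., where $0\le\alpha\in L_1(P_0)$. Then $P_0^\infty$-a.s.*

$$\sup_{\theta\in A}\mathbb P_n\varphi(\cdot,f_\theta)\longrightarrow\max_{g\in\mathcal G(A)}P_0\,\varphi(\cdot,g),$$

*and the maximum is attained.*

*Proof.* Replacing $\varphi$ by $\varphi\wedge\alpha$ changes neither side. For a fixed shadow $g$, the left side is a.s. at least $\mathbb P_n\varphi(\cdot,g)$. Hence its lower limit is a.s. at least $\sup_gP_0\varphi(\cdot,g)$. It remains to find, for almost every $\omega$, a shadow $g$ such that $P_0\varphi(\cdot,g)$ is at least the upper limit.

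Let $\varphi_L=\varphi\vee(-L)$, $L\in\mathbb N$. Let $\mathcal H$ be the countable family consisting of the indicators of the sets $N_A(q)$ and of the functions $\varphi_L(\cdot,y)$, with $y\ge0$ rational or infinite. Let $\mathcal F$ be a countable algebra generating the Borel sets of $E$. Let $\mathcal S_k$ consist of the rational linear combinations of indicators of rectangles in $E^k$ with sides in $\mathcal F$; it is dense in $L_1(P_0^k)$.

By the strong law for $U$-statistics (Hoeffding, 1961), for almost every $\omega$ we have

$$\mathbb P_n^ks\to P_0^ks,\qquad \mathbb P_n^k|h-s|\to P_0^k|h-s|$$

for all $k$, all $s\in\mathcal S_k$ and all $h\in\mathcal H$ defined on $E^k$. Diagonal terms are negligible, because the kernels are bounded when $k\ge2$. Fix such an $\omega$.

Choose $n_m\to\infty$ and $\theta_m\in A$ along which the upper limit is reached. For $q\in\mathbb Q$, let $\nu_{m,q}$ be the restriction of $\mathbb P_{n_m}$ to $\{f_{\theta_m}>q\}$. Along a subsequence, $\nu_{m,q}(B)$ converges for all $B\in\mathcal F$ and all $q$. The limit is additive and bounded by $P_0$, so it extends to a measure $u_q\,dP_0$ with $0\le u_q\le1$. The functions $u_q$ are a.s. nonincreasing in $q$, and $u_q=1$ for $q<0$.

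The convergence

$$(\nu_{m,q_1}\otimes\cdots\otimes\nu_{m,q_k})\,h\longrightarrow\int h(x)\prod_{i\le k}u_{q_i}(x_i)\,P_0^k(dx) \tag{4}$$

holds for $h\in\mathcal S_k$. It extends to $h\in\mathcal H$ by approximation, since the product measure on the left is at most $\mathbb P_{n_m}^k$.

Put $g=\sup\{q:u_q>0\}$. If $h$ is the indicator of $N_A(q)$, the left side of (4) vanishes, because $\theta_m\in A$. Since $u_q>0$ a.s. on $\{g>q\}$, condition (2) follows. So $g\in\mathcal G(A)$.

Now take rationals $0=q_1<\dots<q_J$, put $q_{J+1}=\infty$, and let $\Delta_j=\varphi_L(\cdot,q_{j+1})-\varphi_L(\cdot,q_j)\ge0$. Then

$$\varphi(\cdot,f_{\theta_m})\le\varphi_L(\cdot,0)+\sum_{j\le J}\Delta_j1\{f_{\theta_m}>q_j\}.$$

By (4) and the inequality $u_q\le1\{g\ge q\}$, the upper limit is at most $P_0\varphi_L(\cdot,g^+)$, where $g^+$ is the first grid point strictly above $g$ (and $g^+=\infty$ if $g=\infty$). Refining the grid gives $P_0\varphi_L(\cdot,g)$ by dominated convergence. Letting $L\to\infty$ gives $P_0\varphi(\cdot,g)$ by monotone convergence. □

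On a convex model one shadow dominates all the others in mean ratio. This is the numéraire property of convex sets of random variables (Kardaras, 2010). The argument is short in our case.

**Proposition 3.2.** *If $\Theta$ is convex, there is $g_0\in\mathcal G(\Theta)$ with $0<g_0<\infty$ $P_0$-a.s. such that*

$$P_0(g/g_0)\le1\quad\text{for all }g\in\mathcal G(\Theta). \tag{5}$$

*Proof.* We identify $g$ with $g/F$. Then $\mathcal G(\Theta)$ is a closed, bounded, convex subset of $L_2(P_0)$, hence weakly compact. Let $g_1=f_0,g_2,\dots$ be dense in it, and let

$$C_m=\{h\in\mathcal G(\Theta):\ h>0\text{ a.s.},\ P_0(g_j/h)\le1\text{ for }j\le m\}.$$

These sets are decreasing and convex. They are closed by Fatou's lemma, with the constraint for $j=1$ keeping limits positive.

They are also nonempty. Let $h$ maximize $P_0\log\{h/(g_1+\dots+g_m)\}$ over the convex hull of $g_1,\dots,g_m$. This functional is nonpositive, upper semicontinuous in the weights, and finite at the barycentre. Thus $h$ exists, $h>0$ a.s., and

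$$t^{-1}P_0\log(1-t+tg_j/h)\le0,\qquad 0<t<1.$$

For $t\le1/2$ the integrand $t^{-1}\log(1-t+tg_j/h)$ is at least $-2$. Letting $t\downarrow0$, Fatou's lemma gives $h\in C_m$.

By weak compactness the $C_m$ have a common point $g_0$. A last application of Fatou's lemma gives (5). □

## 4. FROM CONSISTENCY OF AMLE'S TO POSTERIOR CONSISTENCY

Consistency of AMLE's at each $\theta$ is an asymptotic statement, with no uniformity in $\theta$. Separation requires one sample size that serves all alternatives. Subadditivity provides the passage from the first to the second.

**Proposition 4.1.** *Let $A$ be Borel and nonempty. Let $\xi(x,\eta)\le W(x)$ be measurable, where $W\ge0$ and $\sup_\theta P_\theta(W-L)^+\to0$ as $L\to\infty$. Put $T_n=\sup_{\eta\in A}\mathbb P_n\xi(\cdot,\eta)$, and suppose that*

*(i) $\Gamma_n(A)\ge-T_n$ for all $n$, $P_\theta^\infty$-a.s. for every $\theta$;*

*(ii) $\limsup T_n\le-4\delta$ $P_0^\infty$-a.s., for some $\delta>0$.*

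*Then the set of those $\theta$ at which $A$ is not discarded is separated from $\theta_0$.*

*Proof.* Fix $m$ and cut the sample into blocks of length $m$. The quantity $nT_n$ is at most $m$ times the sum of the values of $T_m$ on the complete blocks, plus the sum of $W$ over the fewer than $m$ remaining observations. Since $W(X_n)/n\to0$ a.s., the strong law gives

$$\limsup_nT_n\le\mathbb E_\theta T_m\qquad P_\theta^\infty\text{-a.s.}$$

By (i), if $A$ is not discarded at $\theta$, then $\mathbb E_\theta T_m\ge0$ for *every* $m$.

By (ii) and Fatou's lemma applied to $\mathbb P_nW-T_n\ge0$, there is $m$ with $\mathbb E_0T_m<-3\delta$. Choose $L$ such that $\mathbb E_0(T_m\vee-L)<-2\delta$ and $\sup_\theta P_\theta(W-L)^+<\delta$. Let $T=(T_m\vee-L)\wedge L$. Then $\mathbb E_0T<-2\delta$. Whenever $A$ is not discarded at $\theta$,

$$\mathbb E_\theta T\ge\mathbb E_\theta T_m-\mathbb E_\theta(\mathbb P_mW-L)^+\ge-\delta. \qquad\square$$

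We begin with convex models. The bounded transform used below is that of Pfanzagl (1988) and van de Geer (1993), with the true density replaced by the shadow $g_0$.

**Theorem 4.2.** *Let $\Theta$ be convex with a finite envelope. For every $\theta_0\in\Theta$ and $\epsilon>0$, the set*

$$B=\{\theta:\ d(\theta,\theta_0)\ge r(\theta_0)+r(\theta)+\epsilon\}$$

*is separated from $\theta_0$. Consequently, if $r(\theta)\le r$ for all $\theta$ and (A) holds, then*

$$\Pi_n\{\theta:d(\theta,\theta_0)\ge2r+\epsilon\}\to0\quad\text{exponentially fast, }P_0^\infty\text{-a.s.}$$

*In particular, if AMLE's are consistent at every $\theta$, the posterior is consistent at every point of the Kullback-Leibler support of the prior.*

*Proof.* Let

$$A=\{\eta:d(\eta,\theta_0)>r(\theta_0)+\epsilon/2\},\qquad A'=\{\eta:d(\eta,\theta_0)>r(\theta_0)+\epsilon/4\}.$$

We may assume that $A$ is nonempty. The set $A'$ is discarded at $\theta_0$. If $\theta\in B$, every point of $A^c$ is at distance at least $r(\theta)+\epsilon/2$ from $\theta$. So $A^c$ is discarded at $\theta$, and $A$ is not. It therefore suffices to verify the hypotheses of Proposition 4.1 for $A$.

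Take $g_0$ from Proposition 3.2, positive and finite on $E_0=\{f_0>0\}$ and equal to zero elsewhere. For $0<t<1$ define

$$\varphi_t(x,y)=\frac{y}{(1-t)y+tg_0(x)}-1,$$

with the value $t/(1-t)$ when $y=\infty$ or $x\notin E_0$. This function is bounded, and nondecreasing and continuous in $y$. For $x\in E_0$ and $u=y/g_0(x)<\infty$,

$$t(u-1)-\varphi_t(x,y)=\frac{t(1-t)(u-1)^2}{(1-t)u+t}.$$

Together with (5), this gives

$$P_0\varphi_t(\cdot,g)\le0\quad\text{for }g\in\mathcal G(\Theta),\quad\text{with equality only if }g=g_0\text{ a.s.} \tag{6}$$

Suppose that $g_0$ is a shadow of a set $C$. The restriction of any $P_\theta$ to $E_0$ is absolutely continuous with respect to $P_0$, and $g_0=0$ off $E_0$. Hence, $P_\theta^\infty$-a.s., for each $n$ there are $\eta_j\in C$ with $\liminf_jf_{\eta_j}(X_i)\ge g_0(X_i)$ for $i\le n$. Using $\log z\le z-1$, we obtain, for every $\theta'$ with $\ell_n(\theta')>-\infty$,

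$$\sup_{\eta\in C}\ell_n\big((1-t)\theta'+t\eta\big)\ \ge\ \mathbb P_n\log\big((1-t)f_{\theta'}+tg_0\big)\ \ge\ \ell_n(\theta')-\mathbb P_n\varphi_t(\cdot,f_{\theta'}). \tag{7}$$

We claim that $g_0\notin\mathcal G(A)$. Otherwise, apply (7) with $C=A$ and $2(1-t)<\epsilon/4$. All the mixtures on the left then lie in $A'$, so

$$\Gamma_n(A')\le\sup_{\theta'\in\Theta}\mathbb P_n\varphi_t(\cdot,f_{\theta'}).$$

By Proposition 3.1 and (6), the right side tends to zero $P_0^\infty$-a.s. This is impossible, because $A'$ is discarded at $\theta_0$.

Now take $\xi(x,\eta)=\varphi_{1/2}(x,f_\eta(x))$ and $W=1$. Inequality (7), with $C=\Theta$, $t=1/2$ and $\theta'\in A$, gives hypothesis (i). By Proposition 3.1, $T_n$ converges $P_0^\infty$-a.s. to $P_0\varphi_{1/2}(\cdot,g)$ for some $g\in\mathcal G(A)$. By the claim and (6), this limit is negative, which is hypothesis (ii).

The statements on the posterior follow from Proposition 2.1. □

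One consequence concerns tightness of the posteriors, which Salinetti's Proposition 4.2 takes as a hypothesis. Under the following conditions it is automatic.

**Corollary 4.3.** *Let $\Theta$ be closed and convex, with $\int F\,d\lambda<\infty$. If AMLE's are consistent at every $\theta$, then $\Theta$ is compact in $L_1$.*

*Proof.* By the theorems of Dunford-Pettis and Mazur, any sequence in $\Theta$ has a subsequence $\theta_k$ converging weakly in $L_1$ to some $\theta_0\in\Theta$. The product laws $P_{\theta_k}^m$ converge on rectangles, and their densities are dominated by $F^{\otimes m}$. Hence $\mathbb E_{\theta_k}T\to\mathbb E_0T$ for every bounded measurable $T$ on $E^m$. So $\theta_k$ eventually leaves every set separated from $\theta_0$, and Theorem 4.2 gives $d(\theta_k,\theta_0)\to0$. □

Convexity can be exchanged for a dominance condition. No continuity of $\theta\mapsto f_\theta(x)$ is involved.

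**Theorem 4.4.** *Let $W=\log(F/f_0)$, with $W=\infty$ where $f_0=0$. Suppose that*

$$\lim_{L\to\infty}\ \sup_{\theta\in\Theta}P_\theta(W-L)^+=0. \tag{8}$$

*If AMLE's are consistent at every $\theta$, then $\{\theta:d(\theta,\theta_0)\ge\epsilon\}$ is separated from $\theta_0$ for every $\epsilon>0$. Under (A), the posterior is then consistent at $\theta_0$.*

*Proof.* By (8), $P_\theta\ll P_0$ for all $\theta$, and $P_0W<\infty$. Proposition 3.1 gives, for each nonempty Borel set $C$,

$$\sup_CH_n\to M(C)=\max_{g\in\mathcal G(C)}P_0\log(g/f_0)\qquad P_0^\infty\text{-a.s.}$$

Let $g^*$ attain the finite value $M(\Theta)$. If $U$ is a ball around $\theta_0$ with $U^c$ nonempty, consistency at $\theta_0$ means that $M(U^c)<M(\Theta)$. Thus $g^*\notin\mathcal G(U^c)$. By (3), $g^*$ is a shadow of every ball around $\theta_0$.

We show that $g_0=g^*\vee f_0$ is a shadow of $\Theta$. Fix $q\in\mathbb Q^k$ and $I\subset\{1,\dots,k\}$. For almost every $(x_i)_{i\in I}$ with $g^*(x_i)>q_i$ for $i\in I$, there are $\theta_j$ such that $d(\theta_j,\theta_0)<2^{-j}$ and $f_{\theta_j}(x_i)>q_i$ for $i\in I$. Then $f_{\theta_j}\to f_0$ $\lambda$-a.e. Consequently, for almost every $(x_i)_{i\notin I}$ with $f_0(x_i)>q_i$ for $i\notin I$, the point $x$ lies outside $N_\Theta(q)$. Fubini's theorem and a union over $I$ give (2) for $g_0$.

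Let $A=\{\eta:d(\eta,\theta_0)>\epsilon/2\}$, which we may assume nonempty. Put $\xi(x,\eta)=\log\{f_\eta(x)/g_0(x)\}$. Since $g_0\ge f_0$, we have $\xi\le W$.

Because $g_0$ is a shadow and $P_\theta\ll P_0$, we have $\sup\ell_n\ge\mathbb P_n\log g_0$ $P_\theta^\infty$-a.s. This is hypothesis (i) of Proposition 4.1. Hypothesis (ii) holds because, $P_0^\infty$-a.s.,

$$T_n\to M(A)-P_0\log(g_0/f_0)\le M(A)-M(\Theta)<0 .$$

Finally, if $d(\theta,\theta_0)\ge\epsilon$, then $A^c$ is discarded at $\theta$, and so $A$ is not. □

*Remark -* At the points $\theta\ne\theta_0$, the consistency conclusions of Theorems 4.2 and 4.4 use only that $A$ is not discarded. It therefore suffices that, at each such point, one sequence of AMLE's be consistent in probability.

The first example shows that the hypothesis of Theorem 4.2 does not imply (1).

**Example 1.** [*Infinite entropy*] Let $\Theta$ consist of all probability distributions on $\mathbb N$. By Pinsker's inequality,

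$$\sup\ell_n-\ell_n(\eta)=K(\mathbb P_n,\eta)\ge d(\mathbb P_n,\eta)^2/2,$$

so AMLE's are consistent everywhere. Suppose that $-P_0\log f_0=\infty$, and let $\eta_n=(\theta_0+\delta_{X_n})/2$. Then $d(\eta_n,\theta_0)\ge1-\max f_0>0$, and

$$H_n(\eta_n)\ge-\log2-n^{-1}\log f_0(X_n).$$

By the Borel-Cantelli lemma, the right side has upper limit $+\infty$ a.s. Both (1) and the condition of Walker and Hjort fail. Posterior consistency in this model is of course already known from Schwartz's theorem for weak neighborhoods.

The next example shows that (8) cannot be weakened to $\sup_\theta P_\theta W<\infty$. Its oscillating densities follow the idea of Barron's counterexample (Barron et al., 1999).

**Example 2.** [*Bahadur's example reversed*] We use two families of densities on $[0,1)$.

- The *wave* $w_k(u)$ equals $2$ if the $k$-th binary digit of $u$ is $1$, and $0$ otherwise.
- A *spike* is a density $(1+3\cdot1_S)/(1+3|S|)$, where $S$ is a union of $m$ dyadic intervals of length $2^{-m}$, for some $m\ge2$.

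Put $a_{2k}=w_k$, and let $a_1,a_3,\dots$ list the spikes in order of nondecreasing $m$. For $j\ge1$ let $p_j=1/(j+1)$ and $h_j=e^{3(j+1)}$, and choose disjoint intervals $B_j\subset[0,1)$ of length $p_j/h_j$. On $[0,1)^2$, with Lebesgue measure, let $\Theta=\{\theta_0,\theta_1,\dots\}$ have densities

$$f_0=1,\qquad f_j(u,v)=(1-p_j)a_j(u)+h_j1_{B_j}(v).$$

The odd-indexed densities converge to $f_0$. The even-indexed ones have no convergent subsequence, and $d(\theta_{2k},\theta_0)\ge1-|B_{2k}|>0.99$. So $\Theta$ is closed in $L_1$.

Let $V=\sum_j1_{B_j}(v)\log h_j$ and $\kappa=P_0V=3\sum_{j\ge1}e^{-3(j+1)}<0.01$. Then $\log F\le\log4+V$, and $P_{\theta_j}V=(1-p_j)\kappa+3$. Hence $\sup_\theta P_\theta W<5$.

*AMLE's are consistent at $\theta_j$, $j\ge1$.* Every other density of the model satisfies $\log f\le\log4+V1_{B_j^c}(v)$. Under $\theta_j$, therefore,

$$\limsup_n\ \sup_{l\ne j}\ell_n(\theta_l)\le\log4+\kappa<1.4\quad\text{a.s.}$$

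On the other hand, $\ell_n(\theta_j)\to\int f_j\log f_j\ge p_j\log h_j-1/e>2.6$.

*AMLE's are consistent at $\theta_0$.* For every $m\ge\max(n,2)$, some $S$ contains the first coordinates of all $n$ observations. Letting $m\to\infty$ gives $\sup\ell_n\ge\log4$. Outside a ball around $\theta_0$ there are only even indices and finitely many odd ones. On the even indices,

$$\ell_n\le\log2+\mathbb P_nV\to\log2+\kappa<\log4 .$$

At each of the finitely many odd indices, $\ell_n$ has a negative limit.

*The posterior is inconsistent at $\theta_0$.* Let $\rho_j=\int\sqrt{f_j}<1$. With $c$ a normalizing constant, set

$$\Pi\{\theta_0\}=0,\qquad\Pi\{\theta_{2k}\}=\frac{c}{k\log^2(k+1)},\qquad\Pi\{\theta_j\}=\frac{c\,(1-\rho_j)^6}{j^4}\quad(j\text{ odd}).$$

Along odd $j$ we have $K(\theta_0,\theta_j)\le-\log(1-p_j)+\log(1+3|S|)\to0$. So every point of $\Theta$ is in the Kullback-Leibler support.

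Under $\theta_0$, the probability that no wave with $2^n<k\le(n+1)2^n$ equals $2$ at all $n$ observations is $(1-2^{-n})^{n2^n}\le e^{-n}$. Almost surely, then, such a $k$ exists for all large $n$. The corresponding $\theta_{2k}$ has likelihood at least $2^n(1-2^{-n})^n\ge2^{n-1}$, and prior mass at least a constant times $2^{-n}n^{-3}$. The even indices thus contribute at least a constant times $n^{-3}$ to the marginal likelihood.

The contribution $R_n$ of the odd indices satisfies

$$\mathbb E_0\sum_nn^2\sqrt{R_n}\le\sum_{j\text{ odd}}\sqrt{\Pi\{\theta_j\}}\sum_nn^2\rho_j^n\le2\sqrt c\sum_jj^{-2}<\infty .$$

Hence $n^4R_n\to0$ a.s., and

$$\Pi_n\{\theta:d(\theta,\theta_0)>0.99\}\to1\qquad P_0^\infty\text{-a.s.}$$

Finally, neither theorem survives if AMLE's are assumed consistent only at $\theta_0$.

**Example 3.** [*Consistency at one point*] Let $\Theta$ be the convex hull of $f_0=1$, the waves and the spikes, on $[0,1)$. Then $F\le4$, so (8) holds, and $\sup\ell_n=\log4$.

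Fix $\epsilon>0$. The waves, and the finitely many spikes at distance at least $\epsilon/2$ from $f_0$, have a common upper bound $b<4$. A mixture at distance at least $\epsilon$ from $f_0$ gives them total weight at least $\epsilon/4$. It is therefore bounded by $4-\epsilon(4-b)/4$. Hence AMLE's are consistent at $\theta_0$.

The construction of the prior in Example 2, with $f_j=a_j$, again gives a prior satisfying (A) whose posterior concentrates on the waves.

## 5. POSTERIOR CONSISTENCY FROM THE HYPO-SLLN WITHOUT TIGHTNESS

In this section the envelope need not be finite. Let

$$D=\inf_U\ \limsup_{n\to\infty}\ \sup_{\theta\in U}H_n(\theta),$$

where $U$ ranges over the balls around $\theta_0$. This is the upper hypo-limit of $H_n$ at $\theta_0$. The hypo-SLLN at $\theta_0$ implies $D=0$ a.s. Write $\rho(\theta)=\int\sqrt{f_\theta f_0}\,d\lambda$.

It is known that an inconsistent posterior must charge densities with exponentially large likelihood ratios (Walker and Hjort, 2001; Bariletto and Walker, 2025). The new point is that, on a convex model, such densities can be found arbitrarily close to $\theta_0$.

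**Theorem 5.1.** *Let $\Theta$ be convex, and let $D\le D_0$ $P_0^\infty$-a.s. for a finite constant $D_0$. Then $\{\theta:\rho(\theta)\le\rho\}$ is separated from $\theta_0$ for every $0<\rho<e^{-D_0/2}$. In particular, if the hypo-SLLN holds at $\theta_0$ and (A) holds, the posterior is consistent at $\theta_0$.*

*Proof.* Suppose that $B=\{\theta:\rho(\theta)\le\rho\}$ is not separated. Choose $c$ with $D_0<c<-2\log\rho$, and put $\gamma_n=(e^{c/2}\rho)^{n/2}$. Fix $n$, a ball $U$ of radius $s$ around $\theta_0$, and $\delta>0$.

By the Hahn-Banach theorem, as in Kraft (1955), there is a finitely supported probability $\nu$ on $B$ whose mixture densities $m_k=\int f_\theta^{\otimes k}\,\nu(d\theta)$ satisfy

$$\|m_{n+1}-f_0^{\otimes(n+1)}\|_1\le\delta .$$

Integrating out one variable gives $\|m_n-f_0^{\otimes n}\|_1\le\delta$. Let $Q$ be the law with density $m_n$. For $x\in E^n$ with $m_n(x)>0$, the posterior mean under $\nu$,

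$$\bar f_x=m_{n+1}(x,\cdot)/m_n(x),$$

belongs to $\Theta$ by convexity. Moreover,

$$\int\|\bar f_x-f_0\|_1\,Q(dx)=\|m_{n+1}-m_n\otimes f_0\|_1\le2\delta. \tag{9}$$

Let $w(x)$ be the posterior probability under $\nu$ of $\{\theta:f_\theta^{\otimes n}(x)<e^{nc}f_0^{\otimes n}(x)\}$. On this set, $f_\theta^{\otimes n}\le e^{nc/2}(f_\theta^{\otimes n}f_0^{\otimes n})^{1/2}$. Therefore

$$\int w\,dQ\le e^{nc/2}\rho^n=\gamma_n^2. \tag{10}$$

The density $\bar f_x$ is at least $1-w(x)$ times the posterior mean conditional on the complementary set. When $f_0^{\otimes n}(x)>0$, concavity of $\ell_n$ then gives

$$H_n(\bar f_x)\ge c+\log(1-w(x)).$$

Apply Markov's inequality to (9) and (10), and pass from $Q$ to $P_0^n$. This yields

$$P_0^n\Big\{\sup_UH_n\ge c+\log(1-\gamma_n)\Big\}\ge1-\gamma_n-2\delta/s-\delta .$$

The event does not depend on $\nu$, so we may let $\delta\to0$. Since $\sum\gamma_n<\infty$, we obtain $\liminf_n\sup_UH_n\ge c$ a.s., for every $U$. This contradicts $D\le D_0$.

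For the last assertion, take $D_0=0$, use $\rho(\theta)^2\le1-d(\theta,\theta_0)^2/4$, and apply Proposition 2.1. □

*Remark -* The threshold $e^{-D_0/2}$ is attained. On the convex hull of $f_0=1$ and the waves, $D\le\log2$ and $\rho(w_k)=2^{-1/2}$. The functions $w_k^{\otimes m}$, $k\ge1$, are i.i.d. with mean one under Lebesgue measure. Their averages therefore converge to $1$ in $L_1$, and the waves are not separated from $\theta_0$. The model $\{1,w_1,w_2,\dots\}$, where $D=0$, shows that convexity is needed for separation.

*Remark -* The hypothesis $D=0$ implies neither (1) nor $\sup H_n\to0$. Take the densities $1-t+tg$ on $[0,1)$, where $0\le t\le1$ and $g\le4$ is a dyadic step density vanishing on $[1/2,1)$. Such a density is at distance at least $t$ from $f_0=1$ and is at most $1+3t$, so $D=0$. But $g$ can equal $4$ at all the observations in $[0,1/2)$. Taking $t=1/3$ gives

$$\liminf_n\ \sup_{d(\theta,\theta_0)\ge1/3}H_n(\theta)\ge\tfrac12\log\tfrac43>0\quad\text{a.s.}$$

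## 6. CONCLUSIONS AND OPEN POINTS

On convex models in $L_1$, the parallel between the two consistencies does not depend on condition (1). Under the Kullback-Leibler support condition, either of two hypotheses gives posterior consistency: consistency of AMLE's throughout a model with finite envelope, or the hypo-SLLN at the true value. On general models, the first hypothesis suffices under (8), and Example 2 shows that it does not suffice by itself.

All the positive results end in Schwartz's testing condition, so they do not reach priors beyond the scope of her theorem. Their content is that pointwise or local properties of the likelihood already force uniformly consistent tests to exist.

We do not know whether the factor $2$ in Theorem 4.2 is best possible, nor whether a single natural condition covers both convexity and (8).
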